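# The Aubin Property and Strong Regularity for Infinite-Dimensional Second-Order, Semidefinite, and Polyhedral Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems with continuously Fréchet differentiable data over finite products of cones L²(μ; K). Here μ is any σ-finite measure, and K is a polyhedral cone, a symmetric cone, or the second-order cone of a separable Hilbert space. We prove that a solution is strongly regular if and only if the solution mapping has the Aubin property and one generalized Jacobian is injective. Injectivity cannot be dropped in general, but for Karush–Kuhn–Tucker systems it follows from the Aubin property. For pointed cones of this class, we also prove that a linear complementarity problem whose solution mapping is nonempty-valued and Lipschitz continuous always has a unique solution, and we give a nonlinear version. The equivalence theorem of Dontchev and Rockafellar and its conic analogues are thereby carried into Hilbert space, without monotonicity, compactness, or degree theory.

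## 1. INTRODUCTION

Let ℋ be a real Hilbert space and let 𝒦 ⊂ ℋ be a closed convex cone with dual cone 𝒦\*. Its complementarity set is

$$\Lambda_{\mathcal K}:=\{(x,y)\mid x\in\mathcal K,\ y\in\mathcal K^*,\ \langle x,y\rangle=0\}.$$

Given F, G : ℋ → ℋ, write Φ := (F, G). The conic complementarity problem CP(𝒦, F, G) asks for ζ ∈ ℋ with Φ(ζ) ∈ Λ_𝒦. We consider it together with its shifts, whose solution sets are

$$S(p):=\{\zeta\in\mathcal H\mid \Phi(\zeta)+p\in\Lambda_{\mathcal K}\},\qquad p\in\mathcal H\times\mathcal H .$$

The analysis of merit function methods rests on error bounds of the form

$$\operatorname{dist}(\zeta,S(p))\le\kappa\,\operatorname{dist}(\Phi(\zeta)+p,\Lambda_{\mathcal K}).\tag{1}$$

Here dist((x, y), Λ_𝒦) agrees, within a factor √2, with the norm of the natural residual x − Π_𝒦(x − y).

For the infinite-dimensional second-order cone, Sun and Chen [23] derived both uniqueness and error bounds from strong monotonicity and Lipschitz assumptions. They asked for other conditions that give a unique solution. This article shows that, apart from a linear obstruction, the error bound (1) is itself such a condition.

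In finite dimensions, the passage from stability to uniqueness has a long history. For ζ near a solution and p near 0, (1) is equivalent to the Aubin property of S. Dontchev and Rockafellar [6] proved that, over polyhedral sets, this property implies Robinson's strong regularity [21]; see Ioffe [12] for another proof. The global counterpart says that Lipschitzian Q-matrices are P-matrices [10, 19], and related questions over symmetric cones were studied in [18]. The local equivalence was recently established at local minimizers of second-order cone programs [4] and semidefinite programs [3]. Ma and Sun [16] then proved it for all C²-cone reducible subsets of ℝⁿ. In infinite dimensions the implication is classical for monotone problems [13]. To our knowledge it was not known for general operators, even over the cone L²₊(0, 1).

The argument of [16] shows that solutions are isolated, by a theorem of Fusek [9], and then computes their topological index. Neither step is available here. For example, consider the superposition operator on L²((0, 1); ℂ) generated by re^{iθ} ↦ re^{2iθ}. It is Lipschitz continuous, directionally differentiable and metrically regular. Yet the preimage of a nonzero function has no isolated point, because signs can be changed on small sets.

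We treat the following cones. A *basic cone* is a polyhedral cone in a Euclidean space, the cone of squares of a Euclidean Jordan algebra, or the second-order cone of a separable Hilbert space. From now on,

$$\mathcal H=\prod_{i=1}^m L^2(\mu_i;E_i),\qquad \mathcal K=\prod_{i=1}^m L^2(\mu_i;K_i),\tag{2}$$

where each μᵢ is σ-finite and each Kᵢ ⊂ Eᵢ is basic. A single atom gives the cone of [23] in a separable space. Lebesgue measure gives pointwise sign, friction and semidefinite constraints.

The main results are in Section 5.

- Strong regularity is equivalent to the Aubin property together with the injectivity of one generalized Jacobian (Theorem 5.1).
- For Karush–Kuhn–Tucker (KKT) systems, the Aubin property alone suffices, with no optimality assumption (Corollary 5.1).
- If the cones are pointed and DF is injective at one point, then (1) holds globally exactly when S is single-valued and Lipschitz continuous (Theorem 5.2).

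The proof has two parts. In Section 3, we replace determinants by a second-order variational argument and obtain a P-matrix theorem for arbitrary bounded operators on L². In Section 4, we replace degree theory by a continuation argument that passes from the normals of the complementarity set to its secants.

Throughout, |·| is the norm in a fibre such as Eᵢ, and ‖·‖ is an L² norm or an operator norm. We write Π_K for the projection onto K, and π_P for the orthogonal projection onto a closed subspace P. The distance between subspaces P and P′ is ‖π_P − π_{P′}‖. Cones contain 0 but need not be convex or closed, unless so stated. Pointwise statements are understood almost everywhere.

## 2. PRELIMINARIES

In this section, we describe the local structure of complementarity sets and collect the tools used later.

Let e be a unit vector of a Hilbert space E, and write x = x′ + λe with x′ ⊥ e. The second-order cone is {x | λ ≥ |x′|}. It is the cone of squares for a Jordan product with unit e, and the spectral values of x are λ ± |x′|; see [23]. For Euclidean Jordan algebras we refer to [8].

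Let Λ be a closed cone in a separable Hilbert space. A vector ν is a *Fréchet normal* to Λ at z if ⟨ν, z′ − z⟩ ≤ o(|z′ − z|) for z′ ∈ Λ. A point is *smooth* if Λ is a C¹ submanifold near it. We use three objects:

- D(Λ) := Λ − Λ, the cone of secants;
- N(Λ), the closure of the set of all Fréchet normals at all points;
- 𝒫(Λ), the closure of the set of tangent spaces at smooth points.

The metric space 𝒫(Λ) is separable. Each P ∈ 𝒫(Λ) satisfies P ⊂ cl D(Λ) and P^⊥ ⊂ N(Λ).

A *model* is a set L ⊕ Λ_K in an orthogonal sum Y ⊕ (E × E). Here L is a closed subspace of Y, and K ⊂ E is a basic cone such that K and K\* have interior points; E = {0} is allowed. We call K the *core*. The *depth* of the model is dim E if this is finite, and 2 for the infinite-dimensional second-order cone. For every basic cone K, the set Λ_K is a model, as one sees by splitting off the lineality space of K and the complement of its span.

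**Lemma 2.1.** *Let K be basic, Λ = Λ_K and z ∈ Λ. Then the following hold.*

*(a) The tangent cone Λᶻ of Λ at z is a model. There is a local C¹ diffeomorphism Ψ with Ψ(z) = 0 and DΨ(z) = I that maps Λ near z onto Λᶻ near 0.*

*(b) The cores of the models Λᶻ fall into finitely many isometry classes. If K is itself a core and z ≠ 0, then Λᶻ has smaller depth than Λ.*

*Proof.* Write z = (x̄, ȳ). The case z = 0 is trivial. If K is polyhedral, the reduction lemma [7, Lemma 2E.4] says that Λ − z coincides near 0 with the complementarity set of the critical cone T_K(x̄) ∩ ȳ^⊥. There are finitely many critical cones. This one contains ℝx̄ and lies in ȳ^⊥, which gives (b).

In the other cases, use the coordinates (u, x) with u = x − y, in which Λ is given by x = Π_K(u). Put ū = x̄ − ȳ. Choose smooth scalar functions f, g, χ such that (f, g, χ)(s) = (0, s, 1) near 0, and (f, g, χ)(s) = (s₊, 0, 0) near each nonzero spectral value of ū. The associated spectral maps are C¹ near ū, by [22] in finite dimensions and by the explicit spectral decomposition for the second-order cone.

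For u near ū, the element c(u) := χ(u) is an idempotent, g(u) lies in its Peirce 1-space, and

$$\Pi_K(u)=f(u)+\Pi_K(g(u)).$$

Let E′ be the Peirce 1-space of c(ū), and put K′ = K ∩ E′. The divided-difference formula for derivatives gives Dg(ū) = π_{E′}. It also shows that V := Df(ū) is self-adjoint and vanishes on E′.

Put s(u) = 2c(u) − e, s̄ = s(ū) and v(u) = sgn(s(u) + s̄). With Q denoting the quadratic representation, set R(u) = Q_{s̄}Q_{v(u)}. Since s̄² = v(u)² = e, this is an orthogonal Jordan automorphism. It is C¹ in u, and R(ū) = I.

Moreover, R(u)c(u) = c(ū). In an associative algebra this follows because (s + s̄)s = s̄(s + s̄) and (s + s̄)² commutes with s and s̄. The general case follows because a Jordan algebra with two generators is special [11].

Now define

$$\hat u=(I-\pi_{E'})(u-\bar u)+R(u)g(u),\qquad \hat x=R(u)(x-f(u))+V\hat u .$$

Since g(ū) = 0 and x̄ = f(ū), this map has derivative I at (ū, x̄). It turns the equation x = Π_K(u) into x̂ = Vû + Π_{K′}(π_{E′}û). The latter describes L ⊕ Λ_{K′}, where L = {(Vw, Vw − w) | w ⊥ E′}. This proves (a).

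In finite dimensions, idempotents form finitely many orbits under orthogonal automorphisms, and E′ ≠ E when ū ≠ 0. For a second-order cone, dim E′ ≤ 1 when ū ≠ 0. This proves (b). ∎

Because Λᶻ is a cone, part (a) shows that 𝒫(Λᶻ) consists exactly of the limits of tangent spaces of Λ at smooth points tending to z. Likewise, every element of N(Λᶻ) is a limit of Fréchet normals to Λ at points tending to z. In particular,

$$\mathcal P(\Lambda^z)\subset\mathcal P(\Lambda),\qquad N(\Lambda^z)\subset N(\Lambda).\tag{3}$$

**Lemma 2.2.** *Let K be basic, Λ = Λ_K and ε > 0. There are δ > 0 and a Borel map z ↦ z♯ of Λ∖{0} into itself such that |z♯ − z| ≤ ε|z| and Λ^{z♯} takes countably many values. Moreover, whenever z₁, z₂ ∈ Λ lie within δ|z| of z,*

*(a) dist(z₁ − z₂, D(Λ^{z♯})) ≤ ε|z₁ − z₂|;*

*(b) each member of 𝒫(Λ^{z₁}) is within ε of a member of 𝒫(Λ^{z♯}).*

*Proof.* By Lemma 2.1(a), each unit vector a ∈ Λ is the centre of an open ball of radius at most ε on which (a) and (b) hold with z♯ = a. There is δ > 0 such that every closed ball of radius 2δ about a unit vector of Λ lies in such a ball.

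In finite dimensions this follows from compactness. For a second-order cone, apply compactness to the unit vectors (x, y) ∈ Λ with x − y in a fixed two-dimensional subspace containing e, and then use the orthogonal maps that fix e.

Take a dense sequence (a_j) of unit vectors of Λ, and let a_j′ be the centre assigned to a_j. Put z♯ = |z|a_j′ for the first j such that a_j is within δ of z/|z|. ∎

We need two variational facts. The first is the Borwein–Preiss principle [1] with quadratic perturbations, started at an almost minimizing unit vector. For the second, see [5, Chapter 1].

**Property 2.1.** *Let U be a nonzero Hilbert space.*

*(a) Suppose f : U → [0, ∞) is continuous and has infimum 0 on the unit sphere. For each η > 0 there is h with ‖h‖ > 1/2, f(h) < η, and*

$$f(h+u)+f(h-u)-2f(h)\ge-\eta\|u\|^2\qquad\forall u\in U.$$

*(b) The points that have a nearest point in a given nonempty closed subset of U are dense in U.*

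Let (Ω, μ) be σ-finite. A *field* is a family C = (C_t), t ∈ Ω, that is constant on each member of a countable measurable partition. For a field of cones in separable Hilbert spaces, L²(C) is the set of its square-integrable selections. We have

$$\operatorname{dist}(w,L^2(C))^2=\int\operatorname{dist}(w(t),C_t)^2\,d\mu .$$

Here and below, approximate selections are made measurable by taking the first suitable term of a dense sequence. When a small L² error is needed, the pointwise tolerance is a small multiple of a fixed positive L² function.

**Definition 2.1.** A closed subspace W of a Hilbert space X *avoids* a cone C ⊂ X *with constant* c ∈ (0, 1] if dist(d, W) ≥ c‖d‖ for all d ∈ C.

**Property 2.2.**

*(a) W avoids C with constant c if and only if dist(w, C) ≥ c‖w‖ for all w ∈ W.*

*(b) In that case, dist(d, C) ≤ ε‖d‖ implies dist(d, W) ≥ (c − 2ε)‖d‖.*

*(c) Let P be a closed subspace such that W^⊥ avoids P^⊥ with constant c. Then W + P = X. If also W ∩ P = {0}, then W avoids P with constant c, and W ∩ P′ = {0} for every closed subspace P′ at distance less than c from P.*

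*Proof.* Both conditions in (a) say that ⟨w, d⟩ ≤ √(1 − c²)‖w‖‖d‖ on W × C. Part (b) is the triangle inequality. In (c), the adjoint of π_{P^⊥} : W → P^⊥ is bounded below by c. This map is therefore onto, and if it is injective its inverse has norm at most 1/c. Finally, dist(w, P) < c‖w‖ for nonzero w ∈ P′. ∎

We close with the two stability notions.

**Definition 2.2.** Let ζ̄ ∈ S(0).

(a) S has the *Aubin property* at (0, ζ̄) if there is κ > 0 such that dist(ζ, S(p′)) ≤ κ‖p − p′‖ for all p, p′ near 0 and all ζ ∈ S(p) near ζ̄.

(b) ζ̄ is *strongly regular* if it has a neighbourhood 𝒰 such that p ↦ S(p) ∩ 𝒰 is single-valued and Lipschitz continuous near 0.

The Aubin property is equivalent to (1) for (ζ, p) near (ζ̄, 0). For C¹ data, (b) is equivalent to Robinson's original definition through the linearized problem. See [7] for both facts.

## 3. A SIGN-REVERSAL THEOREM IN L²

In this section, we prove the scalar result on which everything else rests. Let A be a bounded operator on the real space L²(μ). For measurable sets B and C, write A_{BC} for its block from L²(C) to L²(B). We assume that, for some γ > 0,

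$$\int|h\cdot Ah|\,d\mu\ge\gamma\|h\|^2\qquad\forall h\in L^2(\mu).\tag{4}$$

Every compression A_{BB} inherits (4), and so is bounded below by γ.

Suppose that A_{CC} is invertible and B ∩ C = ∅. Each u ∈ L²(B) then has a unique extension û that vanishes outside B ∪ C and satisfies Aû = 0 on C. On B, the function Aû is the image of u under the Schur complement

$$A^C_B:=A_{BB}-A_{BC}A_{CC}^{-1}A_{CB}.$$

Since û · Aû = 0 outside B, the Schur complement also inherits (4).

The proofs below test second variations of a function of two real variables. They are in the spirit of Burkholder's method [2], but no filtration or locality of A is assumed.

**Lemma 3.1.** *If (4) holds and μ ≠ 0, then A_{BB} is invertible for some B of positive measure.*

*Proof.* Suppose not. Put a = ‖A‖ and β = γ/(2 + 2a²). Choose a smooth function χ on ℝ with χ(s) ≥ |s|, and with equality for |s| ≥ β. Define

$$\phi(h,k)=(h^2+k^2)\,\chi\Big(\frac{hk}{h^2+k^2}\Big),\qquad\phi(0,0)=0 .$$

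This function is homogeneous of degree two and smooth away from 0. Hence its gradient has a Lipschitz constant ℓ. Fix R, δ > 0 with

$$(a^2+\delta)/R+\ell\delta<\gamma.\tag{5}$$

We first pass to a set on which suitable test functions have almost localized images. For σ = ±1 and μ(B) > 0, let n_σ(B) = ‖A_{BB} − σRI‖². This quantity increases with B. It is at least R², since otherwise A_{BB} would be invertible.

Choose a set that nearly minimizes n₊, and then a subset Ω₀ of it that nearly minimizes n₋ among its subsets. In this way we obtain μ(Ω₀) > 0 and

$$n_\sigma(B)>n_\sigma(\Omega_0)-\delta\qquad(B\subset\Omega_0,\ \mu(B)>0,\ \sigma=\pm1).$$

Replace Ω by Ω₀ and A by its compression. For each B of positive measure and each σ, there is a unit vector u ∈ L²(B) with ‖1_B(A − σRI)u‖² > n_σ(Ω₀) − δ. Since ‖(A − σRI)u‖² ≤ n_σ(Ω₀) and n_σ(Ω₀) ≥ R², this vector satisfies

$$\|1_{\Omega_0\setminus B}Au\|^2<\delta,\qquad 2\sigma\langle u,Au\rangle<(a^2+\delta)/R.\tag{6}$$

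Let m be the infimum of ∫φ(h, Ah) dμ over unit vectors h. By (4), m ≥ γ. Apply Property 2.1(a), with η = γ, to

$$f(h)=\int\phi(h,Ah)\,d\mu-m\|h\|^2 .$$

Let h ≠ 0 be the resulting point, and put k = Ah and w = (h, k). For one sign σ, the set B = {σhk > β(h² + k²)} has positive measure. Otherwise ∫|hk| dμ ≤ γ‖h‖²/2, contrary to (4).

Take u as in (6) for this B and σ, and put ξ = (u, Au). For every τ > 0,

$$\int\frac{\phi(w+\tau\xi)+\phi(w-\tau\xi)-2\phi(w)}{\tau^2}\,d\mu\ge2m-\gamma\ge\gamma.$$

The integrand is bounded in absolute value by ℓ|ξ|². On B it tends to 2σu · Au as τ → 0, because φ equals σhk near w(t). Outside B we have |ξ| = |Au|. Dominated convergence gives γ ≤ 2σ⟨u, Au⟩ + ℓδ, which contradicts (5) and (6). ∎

**Lemma 3.2.** *If (4) holds, then every compression A_{BB} is invertible.*

*Proof.* Let ℱ be the family of measurable C ⊂ B for which A_{CC} is invertible, including C = ∅. For C ∈ ℱ, the adjoint of A_{CC} is bounded below by γ. This estimate passes to the union of an increasing sequence, so ℱ is closed under such unions.

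Hence ℱ has a member C that is maximal up to null sets. Indeed, take a finite measure equivalent to μ, and choose each C_{n+1} ⊃ C_n in ℱ with measure within 1/n of the largest possible value. The union of the C_n is maximal.

If B∖C had positive measure, Lemma 3.1 would give B′ ⊂ B∖C of positive measure with A^C_{B′} invertible. Then C ∪ B′ ∈ ℱ, a contradiction. ∎

**Proposition 3.1.** *Suppose that (4) holds. Suppose also that there is no h ≠ 0 such that, at almost every point, either h · Ah = 0 or h > 0 > Ah. Then*

$$\int(h\cdot Ah)_+\,d\mu\ge\gamma\|h\|^2\qquad\forall h\in L^2(\mu).\tag{7}$$

*Proof.* We may assume μ ≠ 0. Fix ε ∈ (0, 1), and put φ(h, k) = max{hk, −εhk}. Define m and f as in the proof of Lemma 3.1, now with this φ. By (4), m ≥ εγ > 0. For 0 < η < m, let h be given by Property 2.1(a). Put k = Ah and w = (h, k).

We claim that hk ≥ 0. Otherwise there are β > 0 and a set B of positive measure on which hk < 0 and min{|h|, |k|} ≥ β|w|. Let

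$$C=\{t\notin B\mid |h(t)|>|k(t)|\}.$$

By Lemma 3.2, A_{CC} is invertible. For u ∈ L²(B), form the extension û, and put

$$\xi=(\hat u,A\hat u),\qquad \Delta_\tau=\tau^{-2}\big(\phi(w+\tau\xi)+\phi(w-\tau\xi)-2\phi(w)\big).$$

On B we have Δ_τ = −2εu · Aû as soon as τ|ξ| < β|w|. Outside B, the vector ξ changes only one coordinate of w, and that coordinate has the larger modulus. There Δ_τ = 0 if w = 0 or τ|ξ| < |w|/√2. In all remaining cases |w| is at most a fixed multiple of τ|ξ|.

Thus |Δ_τ| is bounded everywhere by a fixed multiple of |ξ|². Dominated convergence and Property 2.1(a) give

$$-2\varepsilon\langle u,A^C_Bu\rangle\ge(2m-\eta)\|\hat u\|^2\ge m\|u\|^2 .$$

So −A^C_B is coercive. A variational inequality with a bounded coercive linear operator is solvable over every nonempty closed convex set [15]. Applying this to L²₊(B) and a nonzero g ≥ 0, we obtain u ≥ 0 with −A^C_B u − g ≥ 0. Then û ≠ 0, û ≥ 0 ≥ Aû on B, and û · Aû = 0 elsewhere. This is excluded by hypothesis, and the claim follows.

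By the claim and (4), ∫φ(w) dμ ≥ γ‖h‖². Since f(h) < η and ‖h‖ > 1/2, we get γ − m < 4η. Hence m ≥ γ for every ε. Letting ε → 0 proves (7). ∎

## 4. FROM NORMALS TO SECANTS

In this section, Λ = (Λ_t) is a field of models whose cores fall into finitely many isometry classes. We write X for the L² space of their ambient spaces. We fix a closed subspace W ⊂ X and assume that

$$W^\perp\text{ avoids }L^2(N(\Lambda))\text{ with constant }c.\tag{8}$$

In other words, ‖π_W ν‖ ≥ c‖ν‖ for ν ∈ L²(N(Λ)). A *plane field* is a field P with P_t ∈ 𝒫(Λ_t). It is *transversal* if W ∩ L²(P) = {0}. We will show that one transversal plane field is enough to make W avoid all secants.

Call a cone C *admissible* for Λ_t if, for each vector w and each η > 0, there is d ∈ C with

$$|w-d|<\operatorname{dist}(w,C)+\eta,\qquad \operatorname{dist}(w-d,N(\Lambda_t))<\eta .$$

This condition also makes sense for sets that are not cones, and it is preserved by arbitrary unions. By Property 2.1(b), it holds for every nonempty closed set whose Fréchet normals lie in N(Λ_t). In particular, it holds for translates of Λ_t and, by (3), for translates of its tangent cones. Hence D(Λ_t) is admissible.

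The next lemma prevents constants from deteriorating during a continuation. Its proof is one step of the alternating projection estimate; compare [14].

**Lemma 4.1.** *Let C be a field of admissible cones. If W avoids L²(C) with some positive constant, then it does so with constant c.*

*Proof.* We may assume W ≠ {0}. Let b > 0 be the infimum of dist(w, L²(C)) over unit vectors w ∈ W. By admissibility, there are unit vectors w_j ∈ W and elements d_j ∈ L²(C), ν_j ∈ L²(N(Λ)) with

$$\|w_j-d_j\|\to b,\qquad w_j-d_j-\nu_j\to0.$$

Since ‖w_j − λd_j‖ ≥ b for all λ ≥ 0, we have ‖d_j‖² → 1 − b². By Property 2.2(a) and (8),

$$b\|d_j\|\le\operatorname{dist}(d_j,W)=\|\pi_{W^\perp}(w_j-d_j)\|\le\sqrt{1-c^2}\,\|\nu_j\|+o(1).$$

In the limit, b√(1 − b²) ≤ b√(1 − c²). Therefore b ≥ c. ∎

Together with Property 2.2(b), this gives the following *continuation rule*. Suppose W avoids L²(C) with constant c, and C′ is a field of admissible cones with

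$$\operatorname{dist}(d,C_t)\le\tfrac c3|d|\qquad\forall d\in C_t'.\tag{9}$$

Then W avoids L²(C′) with the same constant c.

**Lemma 4.2.** *Suppose that all the models have depth at most one and that some plane field P is transversal. Then W avoids L²(D(Λ)) with constant c.*

*Proof.* Let B be the set where the depth is one. Outside B we have Λ_t = L_t. On B we have Λ_t = L_t ⊕ Λ_{ℝ₊}. The set N(Λ_{ℝ₊}) consists of the two axes and the nonpositive quadrant. The set D(Λ_{ℝ₊}) is the union of the lines ℝ(cos θ, −sin θ), 0 ≤ θ ≤ π/2. After interchanging the two coordinates where necessary, we may assume P_t = L_t ⊕ (ℝ × {0}) on B.

By Property 2.2(c), W and L²(P) are complementary, and so are their orthogonal complements. Write the elements of X as (l, l′, h, −k), where l ∈ L²(L), l′ ∈ L²(Y ⊖ L) and h, k ∈ L²(B). Then W^⊥ is the graph of a bounded operator (l, h) ↦ (l′, k). Let A be its block h ↦ k.

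Applying (8) and Property 2.2(a) to the elements of W^⊥ with l = 0, we get

$$\int_B|h\cdot Ah|\,d\mu\ge\int_B\min\{h^2,(Ah)^2\}\,d\mu\ge c^2\|h\|^2.$$

The second hypothesis of Proposition 3.1 also holds, because W^⊥ contains no nonzero element of −L²(N(Λ)). Thus (7) holds with γ = c².

For measurable θ : B → [0, π/2], let P_θ ⊂ X be the subspace obtained from L²(P) by replacing ℝ × {0} with ℝ(cos θ(t), −sin θ(t)). Elements of P_θ^⊥ satisfy l = 0 and hk ≤ 0.

Suppose that ν = (l, l′, h, −k) ∈ W^⊥ is at distance ρ from P_θ^⊥. Then ‖l‖ ≤ ρ. Consequently (h, Ah) is within C₁ρ of the pairs of functions with nonpositive product. On ℝ², the positive part of the product of the coordinates is at most the norm times the distance to the set where that product is nonpositive. So (7) gives

$$c^2\|h\|^2\le C_1\rho\,\|(h,Ah)\|.$$

It follows that ‖ν‖ ≤ C₂ρ, where C₁ and C₂ do not depend on θ. Hence W^⊥ avoids all the subspaces P_θ^⊥ with one constant c₁ > 0.

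Now apply Property 2.2(c) in small steps along the path P_{sθ}, 0 ≤ s ≤ 1, which starts at L²(P). It shows that W avoids P_θ with constant c₁. The union of the P_θ is L²(D(Λ)), and Lemma 4.1 improves c₁ to c. ∎

**Proposition 4.1.** *Suppose that (8) holds and that some plane field is transversal. Then W avoids L²(D(Λ)) with constant c.*

*Proof.* We use induction on the largest depth, starting from Lemma 4.2.

If Λ_t = L ⊕ Λ_K has depth at least two, call the models L ⊕ (Λ_K)ᶻ, z ≠ 0, its *children*. If its depth is at most one, let it be its own only child. By Lemma 2.1(b) and (3), the induction hypothesis applies to every field of children that has a transversal plane field.

Put ε = c/3, and take δ from Lemma 2.2, valid for all the cores. We describe the constructions at points t of depth at least two. We suppress the summand L, which is added to every set and affects no estimate.

*Step 1. Every plane field is transversal.* Let P be a transversal plane field and P′ another plane field. Then P′ is transversal in each of two situations:

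(i) P_t′ is within ε of P_t for every t. This is Property 2.2(c).

(ii) There is a field of children Λ′ with P_t, P_t′ ∈ 𝒫(Λ_t′). Here the induction hypothesis shows that W avoids L²(D(Λ′)), whose closure contains L²(P′).

It remains to join any two plane fields by finitely many such moves.

The map u ↦ (Π_K(u), Π_K(u) − u) is nonexpansive and takes the unit sphere of E onto that of Λ_K. Since dim E ≥ 2, any two unit vectors of Λ_K can be joined by unit vectors z₀, …, z_n ∈ Λ_K with |z_{j+1} − z_j| ≤ δ, where n = ⌈π/δ⌉.

Given two members of 𝒫(Λ_K), choose smooth endpoints z₀ and z_n whose tangent spaces are within ε of them. Choose any P_j ∈ 𝒫((Λ_K)^{z_j}). By Lemma 2.2(b), both P_j and P_{j+1} are within ε of planes of the child at z_j♯. So we pass from P_j to P_{j+1} by moves of types (i), (ii), (i).

The length and pattern of this chain do not depend on t. Where the depth is at most one, the plane can be changed during any move of type (ii). This proves Step 1.

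*Step 2. Secants of children.* Let Γ_t be the union of the cones D(Λ′) over all children Λ′ of Λ_t. It is admissible. By Step 1 and the induction hypothesis, W avoids L²(D(Λ′)) with constant c for every field of children Λ′.

By separability, the secants of countably many children are dense in Γ_t. Selecting among them, we conclude that W avoids L²(Γ) with constant c. At points of depth at most one, Γ_t = D(Λ_t), and we keep this cone unchanged below.

We record which secants Γ_t contains. Let (x, y) ∈ Λ_K with x ≠ 0, and let x′ ∈ K. The vectors (x′, 0), (0, y) and (x, y) are all tangent to Λ_K at (x, 0). Therefore

$$(x,y)-(x',0)\in\Gamma_t,\qquad \pm(x',-y)\in\Gamma_t.\tag{10}$$

The same holds with the roles of K and K\* interchanged. Every boundary point of K\* is orthogonal to a nonzero point of K, and vice versa. Hence

$$\pm(h,-k)\in\Gamma_t\quad\text{if }h\in K,\ k\in K^*,\text{ and }h\in\operatorname{bd}K\text{ or }k\in\operatorname{bd}K^*.\tag{11}$$

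*Step 3. Filling in K × (−K\*).* Fix a unit vector a ∈ int K. For 0 ≤ r ≤ 1, put

$$K_r=\{(1-s)b+s|b|a\mid b\in\operatorname{bd}K,\ 0\le s\le r\},$$

$$\Gamma_t^r=\Gamma_t\cup\big(K_r\times(-K^*)\big)\cup\big((-K_r)\times K^*\big).$$

By (11), Γ⁰ = Γ. Every point of K is a boundary point plus a nonnegative multiple of a, and bd K ≠ {0} because dim E ≥ 2. It follows that K₁ = K.

The cones Γ_tʳ are admissible. To see this, it suffices by symmetry to consider a vector w for which Q := K_r × (−K\*) is a closest one of the three pieces and is strictly closer than Γ_t. Take w′ arbitrarily near w having a nearest point d = (h, −k) in cl Q. For w′ near enough, d ∉ cl Γ_t, and so k ∈ int K\* by (11). Thus w′ − d is orthogonal to {0} × E. That subspace is the tangent space of Λ_K at (0, k), so w′ − d ∈ N(Λ_K), as required.

Since K\* has an interior point, there is α > 0 with |(1 − s)b + s|b|a| ≥ α|b| for all b ∈ K and s ∈ [0, 1]. Changing s by at most αε/2 therefore changes this vector by at most ε times its norm. One α serves all the cores, if a is chosen once in each isometry class.

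The continuation rule (9) now carries us from r = 0 to r = 1 in finitely many steps. So W avoids L²(Γ¹) with constant c. By (10), its counterpart for K\*, and the definition of Γ¹,

$$\Lambda_K-z\subset\Gamma^1_t\qquad\text{whenever }z=(x,0)\in\Lambda_K\text{ or }z=(0,y)\in\Lambda_K.\tag{12}$$

*Step 4. Moving the base point.* For 0 ≤ θ ≤ π/2, define the admissible cone

$$\Sigma_t^\theta=\Gamma_t^1\cup\bigcup\{\Lambda_K-z\mid z=(x,y)\in\Lambda_K,\ |y|\le|z|\sin\theta\}.$$

By (12), Σ⁰ = Γ¹, while Σ_t^{π/2} contains D(Λ_K). It suffices to check (9) when θ increases by at most εδ.

Let d = z₁ − z be a newly added vector, with z = (x, y). By (12), both x and y are nonzero. If |d| ≤ δ|z|, then Lemma 2.2(a) gives dist(d, Γ_t) ≤ ε|d|. Otherwise put

$$z'=|z|\Big(\cos\theta\,\frac{x}{|x|},\ \sin\theta\,\frac{y}{|y|}\Big)\in\Lambda_K .$$

Then z₁ − z′ ∈ Σ_t^θ, and |z − z′| ≤ εδ|z| ≤ ε|d|. In both cases (9) holds, and the proof is complete. ∎

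## 5. ERROR BOUND, STRONG REGULARITY, AND UNIQUENESS

In this section, we return to CP(𝒦, F, G) with ℋ and 𝒦 as in (2). Let (Ω, μ) be the disjoint union of the measure spaces in (2), and let K_t be the cone at t. Put Λ_t = Λ_{K_t} and X = ℋ × ℋ. Then Λ_𝒦 = L²(Λ).

Let F and G be continuously Fréchet differentiable near ζ̄ ∈ S(0). Write z̄ = (x̄, ȳ) = Φ(ζ̄) and T = DΦ(ζ̄).

Let ∂_BΠ_K(u) be the set of norm limits of Fréchet derivatives of Π_K at points tending to u. For a norm-measurable selection V(t) ∈ ∂_BΠ_{K_t}(x̄(t) − ȳ(t)), the operator

$$J_V:=(I-V)DF(\bar\zeta)+V\,DG(\bar\zeta)$$

is a generalized Jacobian of the natural residual. Such selections exist. A polyhedral projection has only finitely many derivatives, and for the other basic cones one can take the limit of DΠ_K(u − τe) as τ ↓ 0.

Each V(t) is self-adjoint with 0 ≤ V(t) ≤ I. By Lemma 2.1,

$$P_V(t):=\{(h,k)\mid (I-V(t))h+V(t)k=0\}\in\mathcal P(\Lambda_t^{\bar z(t)}).$$

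The orthogonal complement of L²(P_V) is {((I − V)u, Vu) | u ∈ ℋ}.

We first derive the usual dual consequence of the Aubin property. For normals to pointwise defined sets, compare [17].

**Lemma 5.1.** *Suppose that S has the Aubin property at (0, ζ̄). Then there are r, c₀ > 0 such that*

$$\|T^*\nu\|\ge c_0\|\nu\|\tag{13}$$

*whenever z ∈ Λ_𝒦, ‖z − z̄‖ < r, and ν ∈ X satisfies ν(t) ∈ N(Λ_t^{z(t)}). If F = I, the Aubin property of q ↦ S(0, q) is enough.*

*Proof.* By approximation, we may assume that ν(t) is a Fréchet normal to Λ_t at z(t).

Then ν is a Fréchet normal to Λ_𝒦 at z. Indeed, let z_j → z in Λ_𝒦, and put e_j = ⟨ν, z_j − z⟩₊/|z_j − z| pointwise, with 0/0 = 0. We have 0 ≤ e_j ≤ |ν|. Also e_j → 0 almost everywhere along any subsequence on which z_j → z almost everywhere. Thus ‖e_j‖ → 0, and ⟨ν, z_j − z⟩ ≤ ‖e_j‖‖z_j − z‖.

Put p = z − z̄, so that ζ̄ ∈ S(p). For small τ > 0 there is ζ_τ ∈ S(p + τν) with ‖ζ_τ − ζ̄‖ ≤ κτ‖ν‖ + τ². The point

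$$\Phi(\zeta_\tau)+p+\tau\nu=z+\tau\nu+T(\zeta_\tau-\bar\zeta)+o(\tau)$$

lies in Λ_𝒦. Pairing with ν gives ‖ν‖² ≤ κ‖ν‖‖T\*ν‖, which is (13) with c₀ = 1/κ.

If F = I, write z = (x, y) and ν = (ν₁, ν₂). Start instead from x ∈ S(0, y − G(x)), and use the shift (0, τν₂). This gives ‖ν₂‖ ≤ κ‖ν₁ + DG(x)\*ν₂‖. Hence ‖ν‖ ≤ C‖DΦ(x)\*ν‖ for a constant C and all z near z̄. Continuity of DΦ now gives (13). ∎

**Theorem 5.1.** *Let ℋ and 𝒦 be as in (2), and let F and G be continuously Fréchet differentiable near ζ̄ ∈ S(0). Fix any selection V as above. Then the following are equivalent.*

*(a) ζ̄ is strongly regular.*

*(b) S has the Aubin property at (0, ζ̄), and J_V is injective.*

*If F = I, it suffices in (b) that q ↦ S(0, q) have the Aubin property.*

*Proof.* (b) ⇒ (a). Apply (13) at z = z̄ to ν = ((I − V)u, Vu). It shows that J_V\* is bounded below, so J_V is onto. By hypothesis, J_V is then invertible. Consequently T is bounded below, its range W is closed, and W ∩ L²(P_V) = {0}.

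Put c = min{1, c₀/‖T‖}. Every ν in Lemma 5.1 satisfies ‖π_W ν‖ ≥ c‖ν‖. By Property 2.2(c), W avoids L²(P_V) with constant c.

Choose 0 < ε ≤ c/4 with ε‖z̄‖ < r/2, and take δ from Lemma 2.2 for K₁, …, K_m. Let z₁, z₂ ∈ Λ_𝒦 be within δr/4 of z̄, and put ρ(t) = |z₁(t) − z̄(t)| + |z₂(t) − z̄(t)|. Define

$$z(t)=\begin{cases}0,&\text{if }\delta|\bar z(t)|\le\rho(t),\\ \bar z(t)^\sharp,&\text{otherwise.}\end{cases}$$

Then ‖z − z̄‖ ≤ ‖ρ‖/δ + ε‖z̄‖ < r. By Lemma 5.1, the field of models Λ_t′ := Λ_t^{z(t)} satisfies (8).

Where z(t) = 0, we have Λ_t′ = Λ_t. There P_V(t) ∈ 𝒫(Λ_t′) and z₁(t) − z₂(t) ∈ D(Λ_t′). At all other points Lemma 2.2 applies. Hence

$$\operatorname{dist}\big(z_1-z_2,L^2(D(\Lambda'))\big)\le\varepsilon\|z_1-z_2\|,$$

and, by separability, Λ′ has a plane field within 2ε of P_V. That plane field is transversal, since 2ε < c. Proposition 4.1 and Property 2.2(b) now give

$$\operatorname{dist}(z_1-z_2,W)\ge\tfrac c2\|z_1-z_2\|.\tag{14}$$

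Let p be small, and let ζ₁, ζ₂ ∈ S(p) be near ζ̄. The points zᵢ = Φ(ζᵢ) + p satisfy

$$z_1-z_2=T(\zeta_1-\zeta_2)+o(\|\zeta_1-\zeta_2\|)\qquad\text{as }\zeta_1,\zeta_2\to\bar\zeta .$$

Since T is bounded below, (14) forces ζ₁ = ζ₂ in a fixed neighbourhood of ζ̄. The Aubin property supplies existence and Lipschitz continuity of this local solution.

For the last assertion, assume only that q ↦ S(0, q) has the Aubin property. The same argument shows that this map has a single-valued Lipschitz localization s. The substitution x = ζ + p₁ turns the fully shifted problem into x = s(p₂ + G(x − p₁) − G(x)). For small p this is a contraction near ζ̄, by continuity of DG, and it depends Lipschitz continuously on p. So (a) follows again.

(a) ⇒ (b). The Aubin property is immediate. Suppose J_V ξ = 0, that is, Tξ ∈ L²(P_V). Given a small η > 0, choose z ∈ Λ_𝒦 with ‖z − z̄‖ < η such that each z(t) is smooth, with tangent space within η of P_V(t). By dominated convergence,

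$$\operatorname{dist}(z+\tau T\xi,\Lambda_{\mathcal K})\le\eta\tau\|T\xi\|+o(\tau)\qquad(\tau\downarrow0).$$

With p = z − z̄, we thus have ζ̄ ∈ S(p) and ζ̄ + τξ ∈ S(p_τ), where ‖p_τ − p‖ ≤ ητ‖Tξ‖ + o(τ). If κ is the Lipschitz constant in (a), then ‖ξ‖ ≤ κη‖Tξ‖. Letting η → 0 gives ξ = 0. ∎

The injectivity assumption is automatic in two important cases.

**Corollary 5.1.** *In the setting of Theorem 5.1, let F = I and M = DG(ζ̄). Suppose that one of the following holds.*

*(a) M\* = ΣMΣ, where Σ is multiplication by a measurable function with values ±1.*

*(b) M is the sum of a coercive operator and a compact operator.*

*Then ζ̄ is strongly regular if and only if q ↦ S(0, q) has the Aubin property at (0, ζ̄).*

*Proof.* Assume the Aubin property. As in the proof of Theorem 5.1, J_V = I + V(M − I) is onto. We must show that it is injective.

In case (a), Σ commutes with V, so I + (M − I)V = ΣJ_V\*Σ is injective. Hence I + V(M − I) is injective too.

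In case (b), let M₀ be the coercive part and put M_s = (1 − s)I + sM₀. If (I − V)h + VM_s h = g, then ⟨h − g, M_s h − g⟩ ≤ 0. So the operators I − V + VM_s are uniformly bounded below for s ∈ [0, 1]. They are all invertible, since this holds for s = 0. Thus J_V is Fredholm of index zero, and being onto it is injective. ∎

Case (a) covers the KKT system of the program

$$\min f(u)\quad\text{subject to}\quad u\in\mathcal K_1,\ \ g(u)\in\mathcal K_2^*,$$

where f and g are twice continuously Fréchet differentiable and 𝒦₁, 𝒦₂ are of the form (2). Indeed, take 𝒦 = 𝒦₁ × 𝒦₂, G(u, λ) = (∇f(u) − Dg(u)\*λ, g(u)) and Σ = diag(I, −I). The KKT point need not be a local minimizer.

We next turn to global uniqueness.

**Theorem 5.2.** *Let ℋ and 𝒦 be as in (2), with every Kᵢ pointed. Let F and G be continuously Fréchet differentiable on ℋ, and suppose that DF is injective at one point. For κ > 0, the following are equivalent.*

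*(a) Every S(p) is nonempty, and the error bound (1) holds for all ζ and p.*

*(b) Every S(p) is a singleton, and S is Lipschitz continuous with constant κ.*

*Proof.* We have ζ ∈ S(z − Φ(ζ)) for every z ∈ Λ_𝒦. Therefore (a) says exactly that S is nonempty-valued and κ-Lipschitz in the Hausdorff metric. In particular, (b) implies (a).

Assume (a). The proof of Lemma 5.1 now applies at every ζ and every z ∈ Λ_𝒦. Hence

$$\|\nu\|\le\kappa\|D\Phi(\zeta)^*\nu\|\qquad\forall\zeta\in\mathcal H,\ \forall\nu\in L^2(N(\Lambda)).$$

The dual of a pointed basic cone has an interior point, so the subspaces {0} × Eᵢ form a plane field. Taking ν = (u, 0), we see that DF(ζ)\* is bounded below by 1/κ for every ζ. The set where DF is invertible is therefore open, closed and nonempty, and so it is all of ℋ.

Thus DΦ(ζ) is bounded below, and its range satisfies (8) and has a transversal plane field. By Proposition 4.1, this range avoids L²(D(Λ)). As after (14), each ζ has a neighbourhood containing at most one point of each S(p).

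Together with (a), this shows that

$$\Theta(\zeta,u):=\big(\Pi_{\mathcal K}(u),\Pi_{\mathcal K}(u)-u\big)-\Phi(\zeta)$$

is a local homeomorphism of ℋ × ℋ into itself. The ζ-component of each local inverse is locally κ-Lipschitz.

Along a lift of a half-open line segment, ζ therefore converges at the missing endpoint. So does u, being the difference of the two components of Φ(ζ) + p. Hence Θ lifts all line segments. A local homeomorphism between Banach spaces with this property is a homeomorphism [20]. This proves (b). ∎

**Corollary 5.2.** *Let 𝒦 be as in Theorem 5.2, and let M be any bounded linear operator on ℋ. Suppose that*

$$\operatorname{SOL}(q):=\{x\in\mathcal K\mid Mx+q\in\mathcal K^*,\ \langle x,Mx+q\rangle=0\}$$

*is nonempty for every q and is Lipschitz continuous in the Hausdorff metric. Then SOL(q) is a singleton for every q.*

*Proof.* For F = I and G = M we have S(p₁, p₂) = SOL(p₂ − Mp₁) − p₁. So S is nonempty-valued and Lipschitz continuous, and Theorem 5.2 applies. ∎

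The linear hypotheses in these results cannot be omitted. Let M be onto but not injective, for instance the backward shift on ℓ².

First take the second-order cone of ℓ², with F = I and G(ζ) = M(ζ − e). Near the interior solution e, the shifted problem is the equation M(ζ − e) + p₂ = 0. It has the Aubin property but no isolated solution. So injectivity is needed in Theorem 5.1.

Next take 𝒦 = ℓ², which is of the form (2) with K₁ = ℝ. Then SOL(q) = {x | Mx + q = 0} is nonempty-valued and Lipschitz continuous, but never a singleton. So pointedness is needed in Theorem 5.2 and Corollary 5.2.

## 6. CONCLUSIONS

For the cones (2) and continuously Fréchet differentiable data, we have shown that the only obstruction to passing from the Aubin property to strong regularity is the kernel of one generalized Jacobian. This obstruction disappears for KKT systems. When the cones are pointed and DF is injective at one point, a global error bound that is uniform under shifts is necessary and sufficient for unique solvability with Lipschitz dependence on the shift. This gives a condition of the kind asked for in [23], with no monotonicity.

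The proofs use the local reduction of Lemma 2.1 and an induction on depth. They do not cover the cone of positive Hilbert–Schmidt operators, which has infinite rank. We do not know whether Corollary 5.2 holds for that cone, or for every pointed closed convex cone in a Hilbert space.

## REFERENCES

1. J. M. Borwein and D. Preiss (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* 303:517–527.
2. D. L. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12:647–702.
3. L. Chen, R. Chen, D. Sun, and L. Zhang (2025). Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. *Math. Program.*
4. L. Chen, R. Chen, D. Sun, and J. Zhu (2025). Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. *SIAM J. Optim.* 35.
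5. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski (1998). *Nonsmooth Analysis and Control Theory.* Springer.
6. A. L. Dontchev and R. T. Rockafellar (1996). Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* 6:1087–1105.
7. A. L. Dontchev and R. T. Rockafellar (2014). *Implicit Functions and Solution Mappings*, 2nd ed. Springer.
8. J. Faraut and A. Korányi (1994). *Analysis on Symmetric Cones.* Oxford University Press.
9. P. Fusek (2001). Isolated zeros of Lipschitzian metrically regular ℝⁿ-functions. *Optimization* 49:425–446.
10. M. S. Gowda and R. Sznajder (1996). On the Lipschitzian properties of polyhedral multifunctions. *Math. Program.* 74:267–278.
11. H. Hanche-Olsen and E. Størmer (1984). *Jordan Operator Algebras.* Pitman.
12. A. D. Ioffe (2018). On variational inequalities over polyhedral sets. *Math. Program.* 168:261–278.
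13. P. Kenderov (1975). Semi-continuity of set-valued monotone mappings. *Fund. Math.* 88:61–69.
14. A. S. Lewis, D. R. Luke, and J. Malick (2009). Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* 9:485–513.
15. J.-L. Lions and G. Stampacchia (1967). Variational inequalities. *Comm. Pure Appl. Math.* 20:493–519.
16. J. Ma and D. Sun (2025). The Aubin property for generalized equations over C²-cone reducible sets. arXiv:2509.14194.
17. P. Mehlitz and G. Wachsmuth (2018). The limiting normal cone to pointwise defined sets in Lebesgue spaces. *Set-Valued Var. Anal.* 26:449–467.
18. X.-H. Miao and J.-S. Chen (2012). Lipschitz continuity of the solution mapping of symmetric cone complementarity problems. *Abstr. Appl. Anal.*, Article 130682.
19. G. S. R. Murthy, T. Parthasarathy, and M. Sabatini (1996). Lipschitzian Q-matrices are P-matrices. *Math. Program.* 74:55–58.
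20. R. Plastock (1974). Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.* 200:169–183.
21. S. M. Robinson (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5:43–62.
22. D. Sun and J. Sun (2008). Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* 33:421–445.
23. J. Sun and J.-S. Chen (2010). Two classes of merit functions for infinite-dimensional second order complimentary problems. *Numer. Funct. Anal. Optim.* 31:387–413.
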